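# A Short Proof of Distribution-Invariant Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Distribution-invariant privatization (DIP), introduced by Bi and Shen, releases a perturbed sample with the help of a hold-out sample of size $m$. Their main theorem states that the release is $\varepsilon$-differentially private and that its distribution tends to the original one as $m\to\infty$. We give a short proof that treats all dimensions and data types together. Each released record lies in a box attached to one hold-out record, and the first variable alone selects the box. The Laplace inequality that gives privacy also shows that this selection is almost uniform. Counting boxes then finishes the proof and yields a finite-sample error bound.

Key words: Laplace mechanism, hold-out sample, empirical distribution, Kolmogorov distance.

## 1 INTRODUCTION

Sensitive data are worth sharing only if the shared version supports the same conclusions as the original. Differential privacy [3] limits what a release reveals about any individual, but the noise it requires usually distorts the distribution of the data. Bi and Shen [1] designed DIP to remove this distortion. It converts each record to scores in $[0,1]$, adds Laplace noise, and maps the result back through a reference distribution estimated on a hold-out sample. Their main result [1, Theorem 2] asserts privacy and asymptotic preservation of the distribution. A companion result [1, Theorem 1] gives exact preservation when the distribution is known.

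Two lines of work are relevant. The first develops the idea of DIP for data perturbation [13], sample synthesis [8], extreme value inference [16], and watermarking [2]. Cui and Bi [2] state an analogous consistency theorem for a differently smoothed estimate. For the original algorithm, we know of no proof besides the one in [1]. The second line supplies the classical tools: the Laplace mechanism [3], the Rosenblatt and distributional transforms [9, 10], and the empirical checkerboard copula [4, 5, 12], which smooths ranks in the way that DIP smooths data.

The difficulty lies in the multivariate case. The reference distribution converges to the true one, but DIP is built from its *conditional* distributions, and these need not converge.

This article gives a proof that never compares estimated and true conditional distributions. It uses one inequality (Lemma 1), one counting step, and the Glivenko–Cantelli theorem. The inequality is that of Dwork et al. [3], in a coupling form that also underlies [6, 15]. The counting step is the familiar reason why the empirical copula is close to its checkerboard version [4, 5, 12]. Our contribution is to reduce DIP to the selection of one box and to control that selection by the privacy inequality.

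## 2 RESULTS

### 2.1 Overview of the Proposed Proof

Privacy is immediate. Replacing a record with $p$ variables moves $p$ scores by at most 1 each, and Laplace noise of scale $p/\varepsilon$ hides this change.

Preservation of the distribution takes three steps. First, the reference distribution consists of $m$ boxes, one for each hold-out record. Once the first privatized variable has entered a box, the others stay in it. Second, an exactly uniform first score would select each box with probability $1/m$. The actual first score is close to a uniform one, so the Laplace inequality makes the selection almost uniform. Third, the boundary of an orthant cuts at most $p$ boxes. In every other box, the released record and the hold-out record fall on the same side of that boundary. The released distribution is therefore close to the empirical distribution of the hold-out sample, which converges to the true one.

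### 2.2 Comparison with the Original Proof

Both proofs apply the Glivenko–Cantelli theorem to the hold-out sample. Table 1 lists their other ingredients.

| Task | Proof in [1] | Present proof |
|---|---|---|
| Preparation | Theorem 1, in four parts, and a formula for the continualized distribution | Lemma 1 |
| Data types | Separate cases | One monotonicity property |
| Privacy | Composition over variables, first on product sets | Lemma 1 applied to all scores at once |
| Convergence | Multilinear interpolation formula and continuous mapping theorem | Lemma 1 and a count of boxes |
| Uniformity | A further discretization argument | Contained in the bound |

Table 1: **Ingredients of the two proofs of Theorem 2.**

The new argument also fills a gap. For $p\ge2$, the proof in [1] passes from consistency of the reference distribution to consistency of the output by appeal to the univariate case. There the score becomes uniform in the limit. The scores of later variables need not, and uniform consistency alone does not imply the conclusion; see Appendix S1.2.

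## 3 DISCUSSION

The proof gives a rate as well as a limit. The Kolmogorov error of an empirical distribution is $O_P(m^{-1/2})$ in every fixed dimension [7]. By the bound (4) below, the same is true of DIP for fixed $p$ and $\varepsilon$.

The proof also shows that DIP essentially resamples the hold-out records. Suppose every variable takes at most $s$ values. Then the ceiling functions of Section 4.3 are constant on all but at most $ps$ boxes. By (5), a released record is an exact copy of a hold-out record with probability at least $1-ps/m-\varepsilon\delta/p$, with $\delta$ as in Theorem 2. This is consistent with the theorem, whose privacy guarantee covers only the to-be-privatized sample. It is a reason to prefer a public hold-out sample, one of the two options offered in [1].

## 4 METHODS

### 4.1 Differential Privacy

Two datasets of $n$ records in $\mathbb R^p$ are *adjacent* if they differ in one record.

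**Definition 1** [3]. A randomized mechanism $\mathfrak m$ is *$\varepsilon$-differentially private* if $P(\mathfrak m(\mathbf z)\in B)\le \exp(\varepsilon)\,P(\mathfrak m(\mathbf z')\in B)$ for all adjacent $\mathbf z,\mathbf z'$ and all measurable $B$.

We need one property of the Laplace distribution and its usual consequence. All proofs are in Appendix S2.

**Lemma 1.** *Let $\mathbf U,\mathbf U'$ be random vectors in $\mathbb R^k$ with $\|\mathbf U-\mathbf U'\|_1\le t$. Let $\mathbf e$ be independent of the pair, with independent $Laplace(0,b)$ entries. Then, for every Borel set $B$,*
$$P(\mathbf U+\mathbf e\in B)\le \exp(t/b)\,P(\mathbf U'+\mathbf e\in B).$$

**Lemma 2.** *Suppose a mechanism gives each record a score vector in $[0,1]^p$, computed from that record and independent auxiliary randomness. Suppose it then adds independent $Laplace(0,p/\varepsilon)$ noise to all $np$ scores and releases a fixed measurable function of the result. Then it is $\varepsilon$-differentially private.*

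From now on, $\varepsilon>0$ and $b=p/\varepsilon$. The records $\mathbf Z_1,\dots,\mathbf Z_n$ are independent with cumulative distribution function (cdf) $F$ on $\mathbb R^p$. DIP processes them separately with fresh randomness, so we describe it for one record $\mathbf Z=(Z_1,\dots,Z_p)$, and we write $Z_{<l}=(Z_1,\dots,Z_{l-1})$. For a univariate cdf $K$, put $K^{-1}(s)=\inf\{x:K(x)\ge s\}$.

The noise variables $e_1,\dots,e_p$ are independent $Laplace(0,b)$. Let $G$ be the cdf of $U+e_1$, where $U$ is uniform on $(0,1)$ and independent of $e_1$. The function $G$ is continuous with values in $(0,1)$, and so $G(U+e_1)$ is uniform.

### 4.2 Privatization with a Known Distribution

Let $F_l(\cdot\mid z_{<l})$ be the conditional cdf of $Z_l$ given $Z_{<l}=z_{<l}$, and let $\xi_1,\dots,\xi_p$ be independent uniform variables on $(0,1)$. For $l=1,\dots,p$, DIP computes
$$
\begin{aligned}
U_l&=(1-\xi_l)\,F_l(Z_l-\mid Z_{<l})+\xi_l\,F_l(Z_l\mid Z_{<l}),\\
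\tilde Z_l&=F_l^{-1}\big(G(U_l+e_l)\mid \tilde Z_{<l}\big),
\end{aligned}\tag{1}
$$
where $Z_l-$ indicates a left limit. This one formula covers the continuous, discrete, and mixed versions in [1]; see Appendix S1.1.

**Theorem 1** (Bi and Shen). *The mechanism (1) is $\varepsilon$-differentially private, and the released records are independent with cdf $F$.*

We include this result for completeness. The proof of the main theorem does not use it.

### 4.3 Privatization with an Unknown Distribution

Let $\mathbf Z^*_1,\dots,\mathbf Z^*_m$ be the hold-out sample, taken as the first $m$ terms of an i.i.d. sequence from $F$ that is independent of the other records. Let $\hat F$ be its empirical cdf.

*Continualization.* In both samples, DIP replaces each $Z_l$ by a variable $V_l$, a function of $Z_l$ and a fresh uniform variable. A fixed "ceiling" function $L_l$ reverses this step. We use only the following property, which holds for every data type in [1] (Appendix S1.1):
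$$V_l\text{ has a continuous cdf},\qquad L_l\text{ is nondecreasing},\qquad L_l(V_l)=Z_l. \tag{2}$$

*The reference distribution.* Almost surely, the continualized hold-out records $\mathbf V_1^*,\dots,\mathbf V_m^*$ have no ties in any coordinate. Relabel them so that $V^*_{11}<\dots<V^*_{m1}$. Let $I_{jl}=(a,V^*_{jl}]$, where $a$ is the next smaller hold-out value of variable $l$, or $a=V^*_{jl}-1$ if there is none. For each $l$, the intervals $I_{1l},\dots,I_{ml}$ are disjoint. The box
$$Q_j=I_{j1}\times\dots\times I_{jp}$$
contains $\mathbf V^*_j$. The reference distribution $\hat C$ of [1] spreads mass $1/m$ uniformly over each box.

Its first marginal cdf $\hat C_1$ thus rises linearly from $(j-1)/m$ to $j/m$ across $I_{j1}$. For $l\ge2$, its conditional cdf $\hat C_l(\cdot\mid v_{<l})$ is the uniform cdf on $I_{jl}$ when $v_{<l}\in I_{j1}\times\dots\times I_{j,l-1}$. As in [1], it is set to 0 when there is no such $j$.

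**Algorithm 1** (DIP [1]). For each record, form $V_1,\dots,V_p$. For $l=1,\dots,p$, compute
$$
U_l=\hat C_l(V_l\mid V_{<l}),\qquad
\tilde V_l=\hat C_l^{-1}\big(G(U_l+e_l)\mid\tilde V_{<l}\big),\qquad
\tilde Z_l=L_l(\tilde V_l). \tag{3}
$$
Release $\tilde{\mathbf Z}=(\tilde Z_1,\dots,\tilde Z_p)$.

Given the continualized hold-out sample, the released records are i.i.d. Denote their cdf by $\tilde F$. Write $\rho(K,K')=\sup|K-K'|$ for the Kolmogorov distance and $C_1$ for the cdf of $V_1$.

**Theorem 2** (Bi and Shen, with an explicit bound). *Algorithm 1 is $\varepsilon$-differentially private. With $\delta=\rho(\hat C_1,C_1)$, almost surely*
$$\rho(\tilde F,\hat F)\le \frac pm+\frac{\varepsilon\delta}{p}, \tag{4}$$
*and $\rho(\tilde F,F)\to0$ almost surely as $m\to\infty$.*

In particular, the conditional joint cdf of the $n$ released records is within $n\rho(\tilde F,F)$ of that of the original sample. For fixed $n$, bounded convergence shows that their unconditional joint cdf also converges uniformly.

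The proof quotes one result, the Glivenko–Cantelli theorem [14, Chapter 26]: *for an i.i.d. sequence with any cdf $K$ on $\mathbb R^k$, the empirical cdf $\hat K$ of the first $m$ terms satisfies $\rho(\hat K,K)\to0$ almost surely.*

## Appendix

Appendix S1 matches our formulation with that of [1] and examines other reference distributions. Appendix S2 contains the proofs.

### S1 Technical details

#### S1.1 Continualization

The constructions of [1] are as follows.

- For a continuous variable, $V=Z$ and $L$ is the identity.
- For a discrete variable with values $a_1<a_2<\cdots$, put $a_0=a_1-1$. Given $Z=a_k$, the variable $V$ is uniform on $(a_{k-1},a_k]$. The function $L$ rounds up to the nearest value, and we extend it as a constant beyond the largest one.
- For a mixed variable with ordered atoms $a_k$, a unit interval is inserted at each atom. Given $Z=a_k$, the variable $V$ is uniform on $(a_k+k-1,a_k+k]$, and $V=Z+k$ when $a_k<Z<a_{k+1}$. The function $L$ collapses each inserted interval to its atom and undoes the shifts.

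Categorical variables are coded by binary ones. In each case $V$ has no atoms, $L$ is nondecreasing, and $L(V)=Z$, which is (2).

When the cdf $K$ of $Z$ is known, [1] takes as the score the cdf of $V$ evaluated at $V$. This equals $K(Z)$ away from the atoms and is uniform across the jump of $K$ at an atom. The quantile function of $V$ followed by $L$ is $K^{-1}$. Applying this to each conditional cdf gives (1).

#### S1.2 Scores and other reference distributions

Nothing in this subsection is used in the proofs.

*Later scores need not become uniform.* Let $F$ be uniform on the unit square. In (3), $0<U_2<1$ requires $V_2\in I_{j2}$ for the index $j$ with $V_1\in I_{j1}$. That index is independent of the $m+1$ second coordinates. By symmetry, $V^*_{j2}$ is the immediate successor of $V_2$ among them with probability $1/(m+1)$. Hence $U_2\in\{0,1\}$ with probability at least $m/(m+1)$.

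*Other estimators.* A remark after Theorem 2 in [1] proposes using any consistent estimator of $F$. Privacy then holds by Lemma 2. Preservation holds in two settings, each of which includes the normal example given there.

- Let $p=1$, and let $\hat C_1$ be any continuous cdf with $\rho(\hat C_1,C_1)=\delta$. Step 2 of the proof of Theorem 2 shows that $G(U_1+e_1)$ is within $\varepsilon\delta$ of uniform in total variation. Thus $\rho(\tilde F,F)\le(1+\varepsilon)\delta$.
- Let $p$ be arbitrary, and run (1) with an estimate at total variation distance $\eta$ from $F$. By Theorem 1, the mechanism preserves the estimated distribution. A randomized map cannot increase total variation distance, so the output is within $2\eta$ of $F$.

For $p\ge2$, consistency in $\rho$ alone is not enough. Let $F$ be uniform on the unit square and put $E_k=\bigcup_{j=0}^{k-1}(j/k,(j+\frac12)/k]$. The uniform distribution on $E_k\times(0,1)$ is within $1/(2k)$ of $F$ in $\rho$. Use it in (3), again setting the conditional cdf to 0 off the support. Then $\tilde Z_2=G(Z_2\mathbf 1\{Z_1\in E_k\}+e_2)$. Its law does not depend on $k$, and its mean is $\frac14+\frac12\mathrm E\,G(e_2)<\frac12$. So it does not converge to the uniform law.

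### S2 Proofs

#### Proof of Lemma 1

Condition on $(\mathbf U,\mathbf U')=(\mathbf u,\mathbf u')$. By the triangle inequality, the ratio of the densities of $\mathbf u+\mathbf e$ and $\mathbf u'+\mathbf e$ at $\mathbf w$ is
$$\exp\{(\|\mathbf w-\mathbf u'\|_1-\|\mathbf w-\mathbf u\|_1)/b\}\le\exp(t/b).$$
Integrate over $B$ and average over $(\mathbf U,\mathbf U')$. ∎

#### Proof of Lemma 2

Run the mechanism on two adjacent datasets with the same auxiliary randomness. The two arrays of scores differ in at most $p$ entries, each by at most 1. Apply Lemma 1, with $t=p$ and $b=p/\varepsilon$, to the preimage of the output event. ∎

#### Proof of Theorem 1

Lemma 2 gives privacy. The rest is the classical argument for the Rosenblatt and distributional transforms [9, 10, 11].

Let $K$ be a univariate cdf and let $T,\xi$ be independent uniform variables. Then $X=K^{-1}(T)$ has cdf $K$, because $K^{-1}(t)\le x$ if and only if $t\le K(x)$. Given $X$, the variable $T$ is uniform on $[K(X-),K(X)]$, which may be a single point. Hence $(1-\xi)K(X-)+\xi K(X)$ has the same law as $T$.

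Applied conditionally on $(Z_{<l},\xi_{<l})$, this shows that $U_l$ is uniform and independent of $U_{<l}$. The variables $S_l=G(U_l+e_l)$ are therefore independent and uniform. Since $\tilde Z_{<l}$ is a function of $S_{<l}$, the conditional cdf of $\tilde Z_l$ given $\tilde Z_{<l}$ is $F_l(\cdot\mid\tilde Z_{<l})$. Thus $\tilde{\mathbf Z}$ has cdf $F$. The released records are independent because they are processed separately. ∎

#### Proof of Theorem 2

Condition on the continualized hold-out sample. The scores in (3) lie in $[0,1]$, and the output is a fixed function of the noisy scores, so Lemma 2 gives privacy. The privacy inequality persists if we average over the hold-out sample.

**Step 1: The output lies in one box.** Put $J=\lceil m\,G(U_1+e_1)\rceil\in\{1,\dots,m\}$. Then $\tilde V_1\in I_{J1}$. If $\tilde V_{<l}\in I_{J1}\times\dots\times I_{J,l-1}$, then $\tilde V_l$ is a quantile of the uniform distribution on $I_{Jl}$ at a level in $(0,1)$, so $\tilde V_l\in I_{Jl}$. By induction, $\tilde{\mathbf V}\in Q_J$.

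**Step 2: The box is selected almost uniformly.** The variable $U'=C_1(V_1)$ is uniform, so $\lceil m\,G(U'+e_1)\rceil$ is uniform on $\{1,\dots,m\}$. Also $|U_1-U'|\le\delta$. For every $A\subseteq\{1,\dots,m\}$, Lemma 1 gives
$$P(J\in A)\ \ge\ \exp(-\delta/b)\,\frac{|A|}m\ \ge\ \frac{|A|}m-\frac\delta b. \tag{5}$$

**Step 3: Few boxes are cut.** Fix $\mathbf z\in\mathbb R^p$, and compare vectors coordinatewise. Call $Q_j$ *cut* if, for some $l$, the interval $I_{jl}$ meets both $\{v:L_l(v)\le z_l\}$ and its complement. For each $l$ this happens for at most one $j$, because $L_l$ is nondecreasing and the intervals $I_{1l},\dots,I_{ml}$ are disjoint. So at most $p$ boxes are cut.

Both $\tilde{\mathbf V}$ and $\mathbf V^*_J$ lie in $Q_J$. Hence, if $Q_J$ is uncut, $\tilde{\mathbf Z}\le\mathbf z$ holds exactly when $\mathbf Z^*_J\le\mathbf z$. At least $m\hat F(\mathbf z)-p$ uncut boxes have $\mathbf Z_j^*\le\mathbf z$, and at least $m(1-\hat F(\mathbf z))-p$ uncut boxes do not. Applying (5) to these two sets gives
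$$
\tilde F(\mathbf z)\ge\hat F(\mathbf z)-\frac pm-\frac\delta b,
\qquad
1-\tilde F(\mathbf z)\ge1-\hat F(\mathbf z)-\frac pm-\frac\delta b .
$$
Since $\mathbf z$ is arbitrary and $b=p/\varepsilon$, this is (4).

Finally, $\hat C_1$ is within $1/m$ of the empirical cdf of $V^*_{11},\dots,V^*_{m1}$. By the Glivenko–Cantelli theorem, $\delta\to0$ and $\rho(\hat F,F)\to0$ almost surely. With (4), this gives $\rho(\tilde F,F)\to0$ almost surely. ∎
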